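# Information aggregation on regular trees with many hypotheses: the price of stationary rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized testing of $q$ hypotheses on a regular tree with fixed branching factor $k\ge2$, $n$ leaves, and messages from an alphabet of $m\ge q$ letters. The quantity of interest is the best exponent $\rho$ in an error bound $\exp(-\Omega(n^\rho))$. Our lower bounds on the error hold for all finite-valued signals with full support. Our schemes assume sufficiently reliable signals.

For node-oblivious rules with a dominant message under each hypothesis, we prove $k^\rho\le k-(k-1)/N$, where $N=\lfloor m/q\rfloor+\lceil m/q\rceil$. Equality is attained when $N$ divides $k-1$, and the optimal $1-\rho$ is $\Theta(q/m)$ for $m\ge2q$. Rules that depend on the level are polynomially better: for $m\ge 2q$ their optimal $1-\rho$ lies between $\Omega(\log q/m)$ and $O(q^{5/6}\log q/m)$.

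The dominant message assumption, which Kanoria and Montanari introduced for $q=2$, changes the answer when $q$ is large. With fewer than $2q$ letters it forces $k^\rho\le(2k+1)/3$. Without it, a node-oblivious rule achieves $\rho=1-O(q^{-1/8})$, provided the root knows the depth of the tree.

## I. Introduction

Consider a $k$-ary tree of depth $t$. Its $n=k^t$ leaves observe conditionally independent signals about an unknown state $s$ that takes one of $q$ values. Every node sends one of $m$ letters to its parent, and the root guesses $s$. The simplest protocols are *node-oblivious*: all internal nodes apply the same rule. This paper addresses the question:

> *How accurate can a node-oblivious protocol be, and how much is gained if the nodes know their level?*

For two extreme networks, the value of using different rules at different nodes is well understood. On a large star, identical rules attain the optimal error exponent for two hypotheses, and $q(q-1)/2$ distinct rules suffice in general [1]. On a line with bounded likelihood ratios, a single repeated rule leaves the error bounded away from zero [2], while position-dependent rules can make it vanish [3], [4].

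Regular trees were studied by Kanoria and Montanari [5] for $q=2$. For reliable signals they gave a node-oblivious scheme with error $\exp(-\Omega(n^\rho))$, where $k^\rho=k(1-1/m)$. In the other direction, they bounded $1-\rho$ below by a quantity exponentially small in $m$, for node-oblivious rules satisfying three irreducibility assumptions. The third asks for a *dominant message* under each hypothesis. They expected the assumptions to be artifacts of the proof, and conjectured subexponential decay for all node-oblivious rules. Zhang et al. [6], [7] later analyzed particular schemes for two hypotheses, including alternating tie-breaking and counting over several levels. We know of no published improvement of the general bound of [5] for $m\ge3$.

We keep the model of [5] but allow any number $q$ of hypotheses. We obtain three results. As in [5], all schemes require sufficiently reliable signals.

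1. Node-oblivious rules with dominant messages obey
$$k^\rho\le k-\frac{k-1}{N},\qquad N\equiv\lfloor m/q\rfloor+\lceil m/q\rceil .\tag{1}$$
The other two assumptions of [5] are not needed. The bound is attained when $N$ divides $k-1$. For $q=2$ we have $N=m$, so within this class the growth factor $k^\rho$ of the scheme in [5] can be improved by at most $1/m$.

2. Level-dependent rules reduce $1-\rho$ by a factor polynomial in $q$, but cannot remove its dependence on $q$. For fixed $k$ and $m\ge 2q$ we find:

| Class of rules | Optimal $1-\rho$ |
|---|---|
| Node-oblivious, with dominant messages | $\Theta(q/m)$ |
| Level-dependent | $\Omega(\log q/m)$ and $O(q^{5/6}\log q/m)$ |
| Unrestricted | $O(1/m)$ |

3. The bound (1) fails without dominant messages. For $m<2q$ it keeps $\rho$ bounded away from $1$. Nevertheless, there are node-oblivious rules with $m<2q$ and $\rho\to1$ as $q\to\infty$, in which only the root uses the depth $t$.

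The three classes in the table are thus separated by unbounded factors. The lower bound in the second row needs no irreducibility assumption, so its case $q=2$ also proves the conjecture of [5].

The reason behind (1) is that each hypothesis needs its own letters for expressing degrees of confidence, and only $m/q$ are available. Our level-dependent scheme lets a group of hypotheses share these letters. Hypotheses in the same group are then poorly separated, so the groups must be reshuffled. This creates a new danger: a cheap error can leave the group of the true hypothesis, pass through other groups, and return to become cheaper still. We prevent quick returns by using the layered unique-path graphs of Hesse [8] and Coppersmith and Elkin [9], which descend from Behrend's construction [10]. See [11, Sec. 2.1] for an account.

Several problems remain open. The main one is the gap between $\log q$ and $q^{5/6}\log q$. We also do not determine the exact exponent in the first row when $N\nmid k-1$, or the performance of our schemes with weak signals.

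Section II defines the model. Section III treats node-oblivious rules with dominant messages. Section IV treats level-dependent rules and discusses the role of the assumptions.

## II. Model Definition

Fix $k\ge2$ and $m\ge q\ge2$. The state $s\in[q]$ has a prior with smallest mass $\pi_{\min}>0$. Under the hypothesis $H_i=\{s=i\}$, the leaves receive independent signals with law $p_i$ on a finite set $\mathcal X$. We assume $p_i(x)>0$ for all $i$ and $x$.

Leaves are at level $0$ and the root is at level $t$. The alphabet is $\mathcal M$, with $|\mathcal M|=m$. A protocol is *level-dependent* if all leaves use one rule $g:\mathcal X\to\mathcal M$, and all nodes at level $\tau$ use one rule $f_\tau:\mathcal M^k\to\mathcal M$, for $0<\tau<t$. It is *node-oblivious* if $f_\tau=f$ for all $\tau$, and $f,g$ do not depend on $t$. The root rule $h:\mathcal M^k\to[q]$ may depend on $t$. Rules may be randomized, independently at each node.

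For such protocols, $P_i^\tau(\mu)$ denotes the probability under $H_i$ that a node at level $\tau$ sends $\mu$. Whether it vanishes does not depend on $i$. On the input $(\mu,\dots,\mu)$ the root cannot be right under two different hypotheses. Hence the error probability satisfies
$$\mathbb P_{\rm err}\ge\pi_{\min}\min\{P_i^{t-1}(\mu),P_j^{t-1}(\mu)\}^k\qquad(\mu\in\mathcal M,\ i\ne j).\tag{2}$$

A scheme *achieves exponent* $\rho$ if there is $\delta_0>0$ with the following property: whenever $\mathcal X=[q]$ and $p_i(i)\ge1-\delta_0$ for all $i$, we have $\mathbb P_{\rm err}\le\exp(-\Omega(n^\rho))$ as $t\to\infty$. The optimal exponent of a class of rules is the supremum of the exponents it achieves. In estimates of exponents, implied constants depend only on $k$. Logarithms are natural unless a base is shown.

## III. Node-oblivious rules with dominant messages

The following is Assumption 3 of [5], stated for $q$ hypotheses. It holds, for example, whenever the message distributions converge as $\tau\to\infty$.

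**Assumption 1.** For each $i\in[q]$ there is a letter $\mu_i$ with $\liminf_{\tau\to\infty}P_i^\tau(\mu_i)>0$.

**Theorem III.1.** *Consider a node-oblivious protocol satisfying Assumption 1, and let $N$ be as in (1). For every $\lambda>k-(k-1)/N$ there is $C<\infty$ such that $\mathbb P_{\rm err}\ge\exp(-C\lambda^t)$ for all large $t$.*

### A. Proof of Theorem III.1

We assign to each letter a cost under each hypothesis. We then find two hypotheses for which only $N$ letters matter, and apply a planar inequality.

For $\alpha\in\mathcal M^k$, let $\hat f(\alpha)$ be a most likely value of $f(\alpha)$. It has probability at least $1/m$. Let $\mathcal M'$ be the smallest set that contains $\mu_1,\dots,\mu_q$ and is closed under $\hat f$.

**Lemma III.2.** *For every $\lambda>1$ and $i\in[q]$ there is $a_i:\mathcal M'\to[0,1]$ such that $a_i(\mu_i)=0$ and:*

*(i) $\lambda\, a_i(\hat f(\alpha))\le\sum_{c=1}^k a_i(\alpha_c)$ for all $\alpha\in(\mathcal M')^k$;*

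*(ii) if $a_i(\mu)=0$, then $-\log P_i^\tau(\mu)=O(\lambda^\tau)$ as $\tau\to\infty$.*

Points of the plane are ordered coordinatewise. Given costs $a_i$, the *list* of $i$ is an ordering of the letters by nondecreasing $a_i$.

**Lemma III.3.** *Suppose a letter is among the first $r$ in the list of $i$ and among the first $r'$ in the list of $j$. Then the set of points $(a_i(\mu),a_j(\mu))$ has at most $r+r'-1$ minimal elements.*

*Proof.* Every minimal point other than the point of this letter is strictly smaller than it in some coordinate. There are at most $(r-1)+(r'-1)$ such points. ∎

For $Q\subset\mathbb R_+^2$, write $Q^\uparrow=Q+\mathbb R_+^2$, and let $Q^{+k}=Q+\dots+Q$ be the $k$-fold sumset. Call $Q$ *admissible* if it is finite, meets both axes, and does not contain the origin. The next lemma is the main step.

**Lemma III.4.** *If $Q$ is admissible, has at most $N$ minimal points, and satisfies $Q^{+k}\subseteq\lambda Q^\uparrow$, then $\lambda\le k-(k-1)/N$.*

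*Proof of Theorem III.1.* Take the costs from Lemma III.2, and set them equal to $1$ outside $\mathcal M'$. This adds no minimal points. Let $r=\lfloor m/q\rfloor$. If $q\nmid m$, select the first $r+1$ letters of every list. If $q\mid m$, select the first $r+1$ letters of one list and the first $r$ of each other list. In both cases more than $m$ selections are made, so two lists share a selected letter.

By Lemma III.3, there are $i\neq j$ such that
$$Q=\{(a_i(\mu),a_j(\mu)):\mu\in\mathcal M'\}$$
has at most $N$ minimal points. This set meets both axes, and $Q^{+k}\subseteq\lambda Q^\uparrow$ by Lemma III.2(i). By Lemma III.4 it must contain the origin. The theorem follows from Lemma III.2(ii) and (2). ∎

*Proof of Lemma III.2.* A *derivation* of $\mu$ is a finite rooted tree labelled by $\mathcal M'$ in which the root has label $\mu$, and each internal vertex has $k$ ordered children and is labelled by $\hat f$ of their labels. Leaves may have different depths. The *weight* of a derivation is the sum of $\lambda^{-\text{depth}}$ over the leaves whose label is not $\mu_i$.

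Let $a_i(\mu)$ be the infimum of the weights of derivations of $\mu$. One-vertex derivations give $a_i\le1$ and $a_i(\mu_i)=0$. Joining $k$ derivations below a new root gives (i).

Let $S=\{\mu:a_i(\mu)=0\}$, and choose $\eta\in(0,1]$ with $a_i\ge\eta$ outside $S$. For $\mu\in S$, take a derivation of weight less than $\eta/(2\lambda)$. Working down from the root, turn a vertex into a leaf whenever one of its children has a label outside $S$. At depth $d$, this replaces a contribution of at least $\eta\lambda^{-d-1}$ by one of at most $\lambda^{-d}$. We obtain a derivation of weight less than $1/2$ with all labels in $S$. Fix one for each $\mu\in S$. Its leaves not labelled $\mu_i$ have depth at least $1$.

Every letter of $\mathcal M'$ has positive probability at all large levels, since this property holds for $\mu_1,\dots,\mu_q$ and is preserved by $\hat f$. So $E_\tau=\max_{\mu\in S}(-\log P_i^\tau(\mu))$ is finite for large $\tau$.

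A node sends $\mu$ if the messages below it follow the fixed derivation of $\mu$. By independence and Assumption 1, for large $\tau$,
$$-\log P_i^\tau(\mu)\le C_1+\sum_{u}E_{\tau-\operatorname{depth}(u)},$$
where $u$ ranges over the leaves not labelled $\mu_i$. If $E_{\tau'}\le C\lambda^{\tau'}$ at the earlier levels involved, the right side is at most $C_1+C\lambda^\tau/2$. Choose $C\ge2C_1$ large enough to cover finitely many starting levels. Then (ii) follows by induction. ∎

Lemma III.4 requires some geometry. For admissible $Q$, let $\Gamma$ be the set of minimal points of the convex hull of $Q$. It is a convex polygonal arc that joins the two axes and has its vertices in $Q$. Let $A$ be the area enclosed by $\Gamma$ and the axes. Define a probability measure $\nu$ on $\Gamma$ by giving each subarc the area it sweeps from the origin, divided by $A$.

**Lemma III.5.** *If $Q$ is admissible and has at most $N$ minimal points, then for every $w>1$,*
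$$\nu\{z\in\Gamma: wz\in Q^\uparrow\}\le N(1-1/w).$$

*Proof.* Write $\Gamma$ as the graph of a convex decreasing function $\varphi$. Under $\nu$, the first coordinate has density $(\varphi(x)-x\varphi'(x))/(2A)$. The numerator is the vertical intercept of the tangent at $x$, so it is nonincreasing. The distribution function of the first coordinate is therefore concave. By symmetry, so is that of the second.

For $p\in\Gamma$ it follows that
$$\nu\{z_1<p_1/w\}+\nu\{z_2<p_2/w\}\ge\frac{\nu\{z_1<p_1\}+\nu\{z_2<p_2\}}{w}=\frac1w .$$
The two sets on the left are disjoint, so $\nu\{z:wz\ge p\}\le1-1/w$. Every point of $Q$ dominates a point of $\Gamma$, so the same bound holds for $p\in Q$. Now sum over the minimal points of $Q$. ∎

*Proof of Lemma III.4.* The set of $w>0$ with $w\Gamma\subseteq Q^\uparrow$ is a nonempty closed half-line $[W,\infty)$, with $W\ge1$. Lemma III.5 gives $W\ge N/(N-1)$.

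**Claim:** $(W+l)\Gamma\subseteq(Q^{+(l+1)})^\uparrow$ for every integer $l\ge0$.

The case $l=0$ is the definition of $W$. For $l\ge1$, a point of $(W+l)\Gamma$ has the form $(W+l)(\beta p+(1-\beta)p')$, where $p,p'$ are adjacent vertices of $\Gamma$ and $\beta\ge1/2$. Since $(W+l)\beta\ge1$, subtracting $p\in Q$ leaves a point of $(W+l-1)\Gamma$. The claim follows by induction.

Taking $l=k-1$ gives $(W+k-1)\Gamma\subseteq\lambda Q^\uparrow$, and so $(W+k-1)/\lambda\ge W$. Hence
$$\lambda\le1+\frac{k-1}{W}\le k-\frac{k-1}N.\qquad∎$$

### B. A matching scheme

**Theorem III.6.** *Let $\lambda=k-(k-1)/N$ if $N$ divides $k-1$, and $\lambda=k(1-1/N)$ otherwise. If $\lambda>1$, a deterministic node-oblivious scheme satisfying Assumption 1 achieves exponent $\log_k\lambda$.*

The scheme of [5] rounds an average along a path of letters. We replace the path by a star with one arm per hypothesis.

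*Proof.* Let $L=\lfloor(N-1)/2\rfloor$. The letters are the pairs $(i,l)$ with $i\in[q]$ and $0\le l\le L$. When $N$ is odd, the $q$ pairs $(i,L)$ are identified. This uses at most $m$ letters. Define
$$D_j(i,l)=\begin{cases}l,&j=i,\\ N-1-l,&j\ne i.\end{cases}$$
Note that $D_i+D_j\ge N-1$ for $i\ne j$.

A leaf that observes $x$ sends $(x,0)$. On input $\alpha$, a node computes the sums $S_j=\sum_cD_j(\alpha_c)$ and finds the first index $i$ minimizing $S_i$. It sends $f(\alpha)=(i,l)$ with $l=\min\{\lfloor S_i/\lambda\rfloor,L\}$. We claim that
$$\lambda D_j(f(\alpha))\le S_j\qquad\text{for all }j.\tag{3}$$

This is clear for $j=i$, so let $j\ne i$. If $\lfloor S_i/\lambda\rfloor>L$, then $S_j\ge S_i\ge\lambda(L+1)\ge\lambda(N-1-L)$. Otherwise $S_i<\lambda(l+1)$, and we use $S_j\ge k(N-1)-S_i$. When $\lambda=k(1-1/N)$, we have $k(N-1)=\lambda N$, which gives (3). When $N\mid k-1$, we have $k(N-1)=\lambda N-1$. In that case $\lambda$ is an integer, so $S_i\le\lambda(l+1)-1$, and (3) follows again.

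Suppose $P_j^\tau(\mu)\le e^{-\theta_\tau D_j(\mu)}$ for all $\mu$, with $\theta_\tau\ge0$. By (3) and a union bound over at most $m^k$ inputs, the same holds at level $\tau+1$ with $\theta_{\tau+1}=\lambda\theta_\tau-k\log m$. (The bound is trivial when $D_j(\mu)=0$.) We may start from $\theta_0=\log(1/\delta_0)/(N-1)$. For small $\delta_0$ this exceeds $k\log m/(\lambda-1)$, and then $\theta_\tau=\Omega(\lambda^\tau)$.

Thus $P_j^\tau((j,0))\ge1-me^{-\theta_\tau}$, which gives Assumption 1. The root reports the first coordinate of its first child's message. ∎

## IV. Level-dependent rules

### A. A scheme with shared confidence letters

**Theorem IV.1.** *For $m\ge2q$, a deterministic level-dependent scheme achieves exponent $1-O(q^{5/6}\log q/m)$.*

The scheme has three components: a scale of confidence, a fusion rule for a fixed grouping of the hypotheses, and a schedule of groupings.

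**Confidence.** A $(\lambda_1,\lambda_2)$-*ladder* is a finite set $Z$ with $\{0,1\}\subseteq Z\subset[0,1]$, together with a map $R_Z:Z^k\to Z$ satisfying
$$\lambda_1(1-R_Z(z))\le\sum_c(1-z_c),\qquad\lambda_2R_Z(z)\le\sum_cz_c .\tag{4}$$
Its *length* is $|Z|-1$. For example, $\{0,1\}$ with $R_Z=\max$ is a $(\lambda_1,1)$-ladder for every $\lambda_1\le k$.

**Lemma IV.2.** *For $0<\epsilon\le\epsilon'\le1/2$, there is a $(k(1-\epsilon),k(1-\epsilon'))$-ladder of length at most $(2+2\log(\epsilon'/\epsilon))/\epsilon'$. If $\epsilon=\epsilon'=1/(r+1)$ for an integer $r$, one can take $Z=\{0,1/r,\dots,1\}$.*

*Proof.* A value $y$ of $R_Z$ satisfies (4) exactly when the mean of the inputs lies in $[(1-\epsilon')y,\ \epsilon+(1-\epsilon)y]$. Set $y_0=0$ and
$$y_{l+1}=\min\Big\{1,\ \frac{\epsilon+(1-\epsilon)y_l}{1-\epsilon'}\Big\}.$$
Each step either reaches $1$ or increases $y_l$ by at least $\max\{\epsilon,\epsilon'y_l\}$. So $\epsilon/\epsilon'$ is reached within $\lceil1/\epsilon'\rceil$ steps, and $1$ within another $\lceil2\log(\epsilon'/\epsilon)/\epsilon'\rceil$ steps. The intervals of the $y_l$ cover $[0,1]$ by construction. In the special case, every step equals $1/r$. ∎

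Fix an integer $r\ge1$ and put
$$\lambda_1=\frac{kr}{r+1},\qquad\lambda_0=\frac{kr}{r+2},\qquad B=r(r+1).$$
Let $Y=\{0,1/r,\dots,1\}$ be the $(\lambda_1,\lambda_1)$-ladder above. Let $Z$ be any $(\lambda_1,\lambda_2)$-ladder with $1\le\lambda_2\le\lambda_1$, and let $\zeta=1-\max(Z\setminus\{1\})$.

**Fusion.** Let $I\supseteq[q]$ be a set of *names*, partitioned into groups of size $b$. There are three kinds of letters, each with two confidence values $y$ and $z$.

- The erasure $\bot$ has $y=z=0$ and mentions nothing.
- For a group $G$ and $y\in Y\setminus\{0\}$, the letter $\langle G,y\rangle$ has $z=0$ and mentions $G$.
- For a name $i$ and $z\in Z\setminus\{0\}$, the letter $(i,z)$ has $y=1$ and mentions both $i$ and its group.

The fusion rule $F$ outputs $\bot$ if its inputs mention two different groups or two different names. Otherwise it applies $R_Y$ and $R_Z$ to the confidence values of the inputs, obtaining $y$ and $z$, and outputs
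$$\bot\ \text{ if }y=0,\qquad(i,z)\ \text{ if }y=1\text{ and }z>0,\qquad\langle G,y\rangle\ \text{ otherwise}.$$
Here $G$ and $i$ are the group and the name mentioned by the inputs. By (4), they exist whenever they are needed.

Let $y_G(\mu)=y(\mu)$ if $\mu$ mentions $G$, and $y_G(\mu)=0$ otherwise. Define $z_i(\mu)$ in the same way. Call a letter *consistent with $j$* if it mentions nothing other than $j$ and its group. Finally, put $d=(1-z)+B(1-y)$.

**Lemma IV.3.** *For every input $\alpha$, group $G$ and name $i$,*
$$\lambda_1y_G(F(\alpha))\le\sum_cy_G(\alpha_c),\qquad\lambda_2z_i(F(\alpha))\le\sum_cz_i(\alpha_c).\tag{5}$$
*If all inputs are consistent with $j$, then so is $F(\alpha)$, and*
$$\lambda_0d(F(\alpha))\le\sum_cd(\alpha_c).\tag{6}$$

*Proof.* If the output mentions $G$, no input mentions another group. The same is true for names. So (5) follows from (4). Consistency is immediate from the definition of $F$.

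For (6), suppose first that $y=1$. Then $d(F(\alpha))=1-z$, and (4) for $Z$ applies. If $y<1$, then $B(1-y)\ge r+1$, so $d(F(\alpha))\le\frac{r+2}{r+1}B(1-y)$, and (4) for $Y$ applies. ∎

**Schedule.** Fix integers $K\ge1$ and $b\ge2$. A *block* is a set of $K^2b^4$ names of the form
$$(x,v),\qquad x\in\mathbb Z_{Kb}\times\mathbb Z_{Kb^2},\quad v\in\{0,\dots,b-1\}.$$
In *phase* $p\in\mathbb Z$, the name $(x,v)$ has position $x+p\,(v,v^2)$. The groups of phase $p$ are the sets of names with equal position. Each has size $b$. The next lemma is the convexity argument of [8]–[10], placed on a torus.

**Lemma IV.4.** *Let $i_p,\dots,i_{p+K}$ be names in one block, all different from $j$. Suppose that for $p\le u<p+K$, the names $i_u$ and $i_{u+1}$ lie in the same group $G_u$ of phase $u$. Then $j\in G_u$ for at most one $u$.*

*Proof.* Write $v_u$ and $v$ for the second components of $i_u$ and $j$. Suppose $j\in G_e$ and $j\in G_{e'}$ with $e<e'$. Since $i_u$ lies in both $G_{u-1}$ and $G_u$, the positions of these groups differ by $(v_u,v_u^2)$. Comparing with the motion of $j$ gives
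$$\sum_{u=e+1}^{e'}(v_u-v)\equiv0\pmod{Kb},\qquad\sum_{u=e+1}^{e'}(v_u^2-v^2)\equiv0\pmod{Kb^2}.$$
Each sum is smaller in absolute value than its modulus, so both vanish. It follows that $\sum_u(v_u-v)^2=0$, and in particular $v_{e+1}=v$. But $i_{e+1}$ and $j$ have the same position in phase $e$. Hence $i_{e+1}=j$, a contradiction. ∎

**The protocol.** Let $I$ be a disjoint union of blocks, and fix a phase length $T$. Give each block an offset $o\in\{0,\dots,T-1\}$. Phase $p$ of that block starts at level $o+pT$. Nonzero offsets will be needed only in Section IV-C.

The letters at each level refer to the groups current at that level. A leaf that observes $x$ sends $(x,1)$. An internal node applies $F$, using the groups of its children's level. It sends the result, with one exception: if the result mentions a group in a block that starts a new phase at the node's level, and is not of the form $(i,1)$, the node sends $\bot$. The root reports the name mentioned by its first child, or an arbitrary value if there is none.

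**Lemma IV.5.** *This protocol achieves exponent $\log_k\lambda$ whenever*
$$1<\lambda<\min\Big\{\lambda_1^{1-1/K}\lambda_2^{1/K},\ \ \lambda_0\Big(\frac{\zeta}{1+B}\Big)^{1/T}\Big\}.\tag{7}$$

*Proof.* Assume $H_j$. If all leaves below a node observe $j$, the node sends $(j,1)$. So at any fixed level $\tau$, all other letters together have probability at most $k^\tau\delta_0$. This supplies the base cases of both inductions below.

*Step 1: wrong names.* Fix a block. For $i\ne j$ in it, let $e^{-W_p(i)}$ be the probability that a node at the start of phase $p$ sends $(i,1)$. Put $W_p=\min_{i\ne j}W_p(i)$.

Suppose a node at the start of phase $p+1$ sends $(i,1)$, and let $G$ be the group of $i$ in phase $p$. The node has $k^T$ descendants at the start of phase $p$, and their messages are independent. Iterating (5) shows that at least $\lambda_1^T$ of them sent a letter $(i',1)$ with $i'\in G$. It also shows that at least $\lambda_2^T$ of them sent $(i,1)$. A union bound gives, with $C_1=k^T\log(2b)$,
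$$W_{p+1}(i)\ge\begin{cases}\lambda_1^T\min_{i'\in G}W_p(i')-C_1,&j\notin G,\\ \lambda_2^T\,W_p(i)-C_1,&j\in G.\end{cases}$$

Apply this $K$ times, following a minimizing $i'$ in the first case and keeping $i$ in the second. The names visited satisfy the hypotheses of Lemma IV.4, so the second case occurs at most once. Therefore
$$W_{p+K}\ge(\lambda_1^{K-1}\lambda_2)^TW_p-C_2,$$
where $C_2$ does not depend on $p$ or $\delta_0$. By (7), the multiplier exceeds $\lambda^{KT}$. For every sufficiently large $\theta$, induction now gives
$$W_p\ge\theta\lambda^{pT}\qquad\text{for all }p\ge0\text{ and all blocks},\tag{8}$$
provided $\delta_0$ is small enough in terms of $\theta$.

*Step 2: erasures.* Phases now refer to the block of $j$. Let $e_p$ be the probability that a node at the start of phase $p\ge1$ does not send $(j,1)$.

Suppose such a node sends neither $(j,1)$ nor $\bot$. Its message mentions a group in some block. By (5), a letter $(i,1)$ with $i\ne j$ was sent in the node's subtree at the latest phase start of that block. That phase has index at least $p-1$. By (8), this event has probability at most $|I|k^T\exp(-\theta\lambda^{(p-1)T})$.

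Next take a node at the start of phase $p+1$, and suppose that each of its descendants at the start of phase $p$ sent $(j,1)$ or $\bot$. We have $d((j,1))=0$ and $d(\bot)=1+B$, and $d\ge\zeta$ on every consistent letter other than $(j,1)$. By (6), the node sends $(j,1)$ unless at least $L=\zeta\lambda_0^T/(1+B)$ of these descendants sent $\bot$. Hence
$$e_{p+1}\le|I|k^{2T}\exp(-\theta\lambda^{(p-1)T})+2^{k^T}e_p^{L}.$$

By (7), $L>\lambda^T$. Choose $\theta'$ with $\theta'(L-\lambda^T)\ge(k^T+1)\log2$. Then choose $\theta$ so large that the first term is at most $\frac12\exp(-\theta'\lambda^{(p+1)T})$ for all $p\ge1$. Finally choose $\delta_0$ small. Induction gives $e_p\le\exp(-\theta'\lambda^{pT})$ for all $p\ge1$.

Let $p$ be the last phase that starts at or below level $t-1$. The root is correct if all nodes at that phase start, in the subtree of its first child, send $(j,1)$. So the error under $H_j$ is at most $k^Te_p=\exp(-\Omega(\lambda^t))$. ∎

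*Proof of Theorem IV.1.* For bounded $q$, Theorem III.6 suffices. For large $q$, set
$$b=K=\lfloor q^{1/6}\rfloor,\qquad r=\Big\lfloor\frac{bm}{8q}\Big\rfloor,\qquad\ell=\Big\lfloor\frac m{2q}\Big\rfloor .$$
A block has at most $q$ names, so we can arrange $q\le|I|\le2q$. Names outside $[q]$ are never mentioned and need no letters of their own. If $Z$ has length at most $\ell$, each level uses at most $1+2qr/b+q\ell\le m$ letters.

Put $\epsilon=1/(r+1)$ and $\epsilon'=4\log q/\ell$. Then $1\le\epsilon'/\epsilon\le4b\log q\le q$. If $\epsilon'\le1/2$, Lemma IV.2 gives a ladder with $\lambda_2=k(1-\epsilon')$ and length at most $4\log q/\epsilon'=\ell$. If $\epsilon'>1/2$, use $Z=\{0,1\}$ and $\lambda_2=1$. In both cases $1\le\lambda_2\le\lambda_1$ and $\log(k/\lambda_2)=O(\epsilon')$.

For large $T$, condition (7) therefore holds for some $\lambda$ with
$$\log(k/\lambda)=O(1/r+\epsilon'/K)=O(q^{5/6}\log q/m).\qquad∎$$

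### B. A lower bound on the error probability

**Theorem IV.6.** *Fix $k$, $m\ge q\ge2$, the prior and the signal laws. There is $C<\infty$ such that every level-dependent protocol, of any depth, satisfies*
$$\mathbb P_{\rm err}\ge\exp(-Cn^{\bar\rho}),\qquad\bar\rho=1-\frac{\log q}{20\,m\log k}.$$

Let $U(Q)$ be the area of $\mathbb R_+^2\setminus Q^\uparrow$. For two letters, this is essentially the product of the two logarithmic error probabilities used in [5].

**Lemma IV.7.** *If a finite set $Q\subset\mathbb R_+^2$ meets both axes and has at most $N'\ge2$ minimal points, then*
$$U(Q^{+k})\le k\Big(k-\frac{k-1}{N'}\Big)U(Q).$$

*Proof.* Both sides vanish if $Q$ contains the origin, so assume $Q$ is admissible. Write points of the quadrant as $wz$ with $z\in\Gamma$. The area element is then $2Aw\,dw\,d\nu(z)$. By Lemma III.5,
$$U(Q)-A\ge2A\int_1^{N'/(N'-1)}w\big(1-N'(1-1/w)\big)\,dw=\frac A{N'-1}.$$
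Thus $A\le(1-1/N')U(Q)$.

For an edge $e$ of $\Gamma$, let $\Delta_e$ be the triangle above $e$ that has hypotenuse $e$ and legs parallel to the axes. Then $U(Q)-A$ is the total area of the sets $\Delta_e\setminus Q^\uparrow$.

Each edge $ke$ of $k\Gamma$ is the union of $k$ translates $e+u$, where $u$ is a sum of $k-1$ endpoints of $e$. The endpoints of these translates lie in $Q^{+k}$. So a point above $k\Gamma$ and outside $(Q^{+k})^\uparrow$ lies in some $\Delta_e+u$, and in fact in $(\Delta_e\setminus Q^\uparrow)+u$. Consequently
$$U(Q^{+k})\le k^2A+k(U(Q)-A).$$
Inserting the bound on $A$ finishes the proof. ∎

*Proof of Theorem IV.6.* Define
$$a_i^\tau(\mu)=\log\frac{\max_{\mu'}P_i^\tau(\mu')}{P_i^\tau(\mu)},\qquad\text{so that}\qquad\frac1m e^{-a_i^\tau}\le P_i^\tau\le e^{-a_i^\tau}.$$
Letters of probability zero have infinite cost and come last in every list.

Fix $i\ne j$. Let $Q_\tau$ be the set of finite points $(a_i^\tau(\mu),a_j^\tau(\mu))$, which meets both axes. Let $N_\tau(i,j)$ be the larger of $2$ and its number of minimal points.

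Log-likelihood ratios at level $\tau$ are at most a constant times $k^\tau$. So the complement of $Q_\tau^\uparrow$ in the quadrant lies in a square $[0,C_1k^\tau]^2$. Also, every input to $f_{\tau+1}$ has an output of probability at least $1/m$. Hence
$$Q_\tau^{+k}+(C_2,C_2)\subseteq Q_{\tau+1}^\uparrow,\qquad C_2=(k+1)\log m.$$
Allowing for two strips of width $C_2$ along the axes, Lemma IV.7 gives
$$U(Q_{\tau+1})\le k\Big(k-\frac{k-1}{N_\tau(i,j)}\Big)U(Q_\tau)+C_3k^\tau .$$
The multiplier is at least $k(k+1)/2>k$. The additive terms are thus summable after division by the product of the multipliers, and
$$U(Q_{t-1})\le C_4k^{2t}\exp\Big(-\frac12\sum_{\tau=0}^{t-2}\frac1{N_\tau(i,j)}\Big).\tag{9}$$
None of these constants depends on the protocol.

**Claim:** At each level, the average of $1/N_\tau(i,j)$ over pairs is at least $\log q/(5m)$.

For an integer $r$ with $m/q\le r\le m$, join $i$ and $j$ if $N_\tau(i,j)\le2r$. By Lemma III.3, nonadjacent hypotheses have disjoint sets of first $r$ letters. So the independence number of this graph is at most $m/r$. By Turán's theorem it has at least $\frac q2(qr/m-1)$ edges, which is at least a fraction $r/m-1/q$ of all pairs.

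For every integer $x\ge2$ we have $1/x\ge\sum_{r\ge x/2}1/(2r(r+1))$. The average is therefore at least
$$\sum_{r=\lceil m/q\rceil}^m\frac{r/m-1/q}{2r(r+1)}\ge\frac{\log(q/3)-1}{2m}.$$
This proves the claim when $\log q\ge5$. Otherwise the claim follows from $N_\tau(i,j)\le m$.

By the claim, some pair makes the sum in (9) at least $(t-1)\log q/(5m)$. For this pair, $u=\sqrt{U(Q_{t-1})}\le C_5n^{\bar\rho}$. The point $(u,u)$ belongs to the closed set $Q_{t-1}^\uparrow$, since otherwise the complement would contain a square of area greater than $u^2$. So some letter has probability at least $e^{-u}/m$ under both hypotheses, and (2) completes the proof. ∎

### C. Discussion of the assumptions

*1) Dominant messages.* The obvious way to make a periodic scheme node-oblivious is to attach a clock to each message, but this multiplies the alphabet size by the period. With many hypotheses this cost can be avoided, because different hypotheses can occupy different clock readings.

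**Theorem IV.8.** *Fix $k\ge2$. For all large $q$, a deterministic node-oblivious scheme with fewer than $2q$ letters achieves exponent $1-O(q^{-1/8})$. Its root rule depends periodically on $t$.*

For comparison, $m<2q$ implies $N\le3$. By Theorem III.1, no node-oblivious rule satisfying Assumption 1 can then exceed the exponent $\log_k((2k+1)/3)$. On the binary tree this is about $0.737$.

*Proof.* Use the protocol of Section IV-A with
$$r=K=\lceil q^{1/8}\rceil,\quad b=4r,\quad Z=\{0,1\},\quad T=\lceil r\log(1+B)\rceil .$$
Then $\lambda_2=\zeta=1$. The right side of (7) is at least $\min\{\lambda_1^{1-1/r},\lambda_0e^{-1/r}\}=k(1-O(1/r))$, which gives the stated exponent.

Take $w$ blocks for each of the $T$ offsets, with $w$ as small as possible subject to $|I|\ge q$. Since $TK^2b^4=O(r^7\log r)=o(q)$, we have $|I|=(1+o(1))q$. The number of letters is
$$1+|I|+|I|r/b=1+\tfrac54|I|<2q .$$

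It remains to remove the dependence on the level. Write names as $(u,o,x,v)$, where $u\in[w]$ and $o$ is the offset. At level $\tau$, relabel names, and hence groups and letters, by the bijection
$$(u,o,x,v)\longmapsto\big(u,\ \phi,\ x+p\,(v,v^2),\ v\big),\qquad\tau-o=pT+\phi,\quad0\le\phi<T.$$
In the new labels, the groups at every level are the sets of names that agree in their first three entries. Each internal node applies $F$ for this fixed partition, and then acts on the result as follows.

- The erasure is sent unchanged.
- If the result has $\phi<T-1$, it is sent with $\phi$ increased by one.
- If $\phi=T-1$, a letter $\langle G,y\rangle$ is replaced by $\bot$, and a letter with name $(u,T-1,x,v)$ is sent with name $(u,0,x+(v,v^2),v)$.

This rule does not depend on the level. The root undoes the relabelling of level $t-1$, which is periodic in $t$. ∎

In particular, one fixed triple $(f,g,h)$ attains this error bound along an arithmetic progression of depths.

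*2) A common rule within each level.* The factor $\log q$ in Theorem IV.6 disappears when nodes at the same level may use different rules. Let $m\ge\max\{q,3\}$ and fix $D$ with $k^D\ge q$. Assign each hypothesis $i$ to its own node at level $t-D$. Below that node, run the two-hypothesis scheme of [5], or of Theorem III.6, on the bits $\mathbb I(x=i)$. The node sends $i$ if its test accepts, and $1$ otherwise. Unassigned nodes at that level send $1$, and all higher nodes forward the maximum of their inputs.

The root is correct whenever all $q$ tests are. This achieves exponent $\log_k(k(1-1/m))=1-O(1/m)$, which is the last row of the table in Section I.
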